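\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}(\mathcal{P})}

\title{The Bias-Variance Decomposition for Proper Scores\\ via Minimal Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proper scores are the standard way to evaluate a predicted distribution.
Gruber and Buettner showed that the expected loss under a strictly proper score splits into noise, bias, and a Bregman Information which acts as the variance.
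Their proof rests on a duality theory for functional Bregman divergences.
We give a proof of a few lines from the inequality that defines a proper score.
If the expected regret of a prediction is viewed as a function of the target distribution, then the variance is its infimum and the bias is the excess over this infimum at the true target.
The argument uses no topology, no convexity assumption, and no central prediction.
It yields the full theorem under fewer hypotheses, and the spherical score provides a case which it covers and the earlier proofs do not.
\end{abstract}

\section{INTRODUCTION}

A trained model is random, since it depends on its training data and often on a random initialization.
A bias-variance decomposition tells us how much of the expected loss is due to this randomness.
\citet[Theorem~3.2]{gruber2023} established such a decomposition for strictly proper scores, which includes non-parametric predictions and non-differentiable entropies.
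We refer to their paper as GB.

The proof in GB rewrites the score as a functional Bregman divergence, exchanges the arguments of this divergence by passing to the dual space, and expands the result around a mean.
Four lemmas support these steps, and they draw on strict convexity, lower semicontinuity, and a condition on a convex hull.
In this work, we avoid that route.
Let $r(R)$ be the expected regret of the prediction if the target distribution were $R$, and let $Q$ be the true target.
We show that the theorem is, term by term, the identity
\begin{equation*}
    r(Q) = \inf r + \big( r(Q) - \inf r \big).
\end{equation*}
Our \textbf{contributions} are as follows:
\begin{itemize}
    \item In Section~\ref{sec:thm}, we state the decomposition for an arbitrary set of distributions, assuming only that the expected scores exist. The complete proof consists of the two paragraphs in Appendix~\ref{app:main}. It also shows that all terms are finite and that the bias is a Bregman divergence.
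    \item We read off the decomposition for exponential families in Section~\ref{sec:expfam}.
    \item In Section~\ref{sec:sph}, we show that the additional conditions of earlier proofs can fail for the spherical score.
\end{itemize}

\section{BACKGROUND}

We first recall the objects which appear in the theorem, in the notation of GB.
We then review earlier proofs and say which of their ideas we use.

\subsection{Bregman Divergences and Bregman Information}

Let $\cP$ be a non-empty set of probability measures on a common measurable space, and let $\cL$ be the vector space of real functions which are integrable under every member of $\cP$.
We write $u \cdot R = \int u \, \mathrm{d}R$.
The \textbf{convex conjugate} of a function $G \colon \cP \to \mathbb{R}$ is
\begin{equation}
    G^*(u) = \sup_{R \in \cP} \big( u \cdot R - G(R) \big), \qquad u \in \cL.
\label{eq:conj}
\end{equation}
This agrees with GB, where $G$ is set to $\infty$ outside of $\cP$.
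Being a supremum of affine functions, $G^*$ is convex for any $G$.

\begin{definition}[\citealp{ovcharov2018,gruber2023}]
Let $\phi \colon \cL \to (-\infty,\infty]$ be convex, let $V$ be a set on which $\phi$ is finite, and let $\phi' \colon V \to \cP$.
For $v \in V$ and $u \in \cL$, put
\begin{equation*}
    d_{\phi,\phi'}(v,u) = \phi(u) - \phi(v) - (u-v) \cdot \phi'(v).
\end{equation*}
If this is never negative, $\phi'$ is a \textbf{subgradient} of $\phi$ on $V$, and $d_{\phi,\phi'}$ is a \textbf{restricted functional Bregman divergence}.
\label{def:BD}
\end{definition}

\begin{definition}[\citealp{banerjee2005,gruber2023}]
For a convex function $\phi$ and a random element $X$ of its domain, the \textbf{Bregman Information} is the Jensen gap
\begin{equation*}
    \B_\phi[X] = \E[\phi(X)] - \phi(\E[X]).
\end{equation*}
\label{def:BI}
\end{definition}

\subsection{Proper Scores and Random Predictions}
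\label{sec:scores}

A \textbf{score} is a map $S \colon \cP \to \cL$, and its \textbf{negative entropy} is $G(R) = S(R) \cdot R$.
It is \textbf{strictly proper} \citep{gneiting2007} if, for all $P, R \in \cP$,
\begin{equation}
    S(P) \cdot R - G(R) \leq 0, \qquad \text{with equality exactly when } P = R.
\label{eq:proper}
\end{equation}

A \textbf{prediction} $\hat f$ is a random element of $\cP$, independent of the target $Y \sim Q \in \cP$.
We say that \textbf{the expected scores exist} if $S(P)(y)$ is jointly measurable in $(P,y)$ and $\E[\, |S(\hat f)| \cdot R \,] < \infty$ for all $R \in \cP$.
This spells out the convention of GB Appendix~B.3, where the integrability is assumed and the independence is implicit.
By Fubini's theorem (Appendix~\ref{app:prel}), the mean score $m = \E[S(\hat f)]$ then lies in $\cL$, and
\begin{equation}
    m \cdot R = \E[S(\hat f) \cdot R] \quad \text{for all } R \in \cP, \qquad\quad m \cdot Q = \E[S(\hat f)(Y)].
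\label{eq:mean}
\end{equation}
We use nothing else about $m$, so any other notion of mean which satisfies \eqref{eq:mean} is covered too.

\subsection{Other Proofs of Bias-Variance Decompositions}

Most derivations are built around a central prediction, which minimizes the average divergence to the random prediction.
\citet{heskes1998} takes this minimal value as the variance for the Kullback-Leibler divergence, and \citet{heskes2025} studies which losses admit a decomposition of this kind.
\citet{pfau2025}, in a note circulated since 2013, gives a short derivation for differentiable Bregman divergences.
It requires a point whose gradient equals the mean gradient of the prediction.
\citet{adlam2022} interpret this point as a mean in the dual space, and \citet{tsuchida2026} construct it for generators of Legendre type on a Hilbert space.
For proper scores, the point is the quasi-arithmetic pool of \citet{neyman2021}, who observe that it need not exist and then use the minimizer of the average divergence instead.
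In the setting of GB, the minimizer can be missing as well (Section~\ref{sec:sph}), so these arguments do not give their theorem.

To our knowledge, the only earlier proof at this level of generality is the one in GB, which is also part of the thesis of \citet{gruber2025}.
We keep one observation from it, namely $G^*(S(P)) = 0$, and prove it again in one line.
It is the first half of GB Lemma~B.4, and GB Example~3.3 uses it to simplify the variance of the log score.
The cancellation of $G^*(m)$ between bias and variance also occurs in their proof.
The view of the variance as a smallest average divergence goes back at least to \citet{heskes1998}, and our expression for the bias is a Fenchel-Young loss in the sense of \citet{blondel2020}.
Our contribution is to show that these observations suffice once the minimum is replaced by an infimum.

\section{A DIRECT BIAS-VARIANCE DECOMPOSITION}

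In this section, we state the theorem, compare its proof with the original one, and discuss two special cases.
The proofs are given in Appendix~\ref{app:proofs}.

\subsection{A Decomposition for Proper Scores}
\label{sec:thm}

We define the \textbf{expected regret} of $\hat f$ at a candidate target $R \in \cP$ as
\begin{equation*}
    r(R) = G(R) - m \cdot R.
\end{equation*}
It is the score we lose on average by predicting $\hat f$ in place of $R$ when the data follow $R$.
We write $\inf r$ for its infimum over $\cP$.

\begin{theorem}
Let $S$ be a strictly proper score on any set $\cP$, with negative entropy $G$.
Let $\hat f$ be a prediction for $Y \sim Q \in \cP$ such that the expected scores exist.
Then $S$ is injective, $S^{-1}$ is a subgradient of $G^*$ on $S(\cP)$, and
\begin{equation*}
    \underbrace{\E\big[ -S(\hat f)(Y) \big]}_{\text{Error}}
    = \underbrace{-G(Q)}_{\text{Noise}}
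    + \underbrace{\B_{G^*}\big[ S(\hat f) \big]}_{\text{Variance}}
    + \underbrace{d_{G^*,S^{-1}}\big( S(Q), \E[S(\hat f)] \big)}_{\text{Bias}}.
\end{equation*}
The variance equals $\inf r$ and the bias equals $r(Q) - \inf r$.
Both are finite and non-negative.
\label{th:main}
\end{theorem}

The proof reads inequality \eqref{eq:proper} in two ways.
Maximizing over the target $R$ evaluates $G^*$ at $S(P)$ and inverts $S$.
Averaging over the prediction $P$ shows that $r \geq 0$, which makes the infimum finite.
Table~\ref{tab:comp} lists what this replaces.

\begin{table}[ht]
\centering
\caption{The steps of the proof in GB and their counterparts in Appendix~\ref{app:main}.}
\label{tab:comp}
\smallskip
\begin{tabular}{lll}
\toprule
Step & Location in GB & Here \\
\midrule
Score as a divergence $d_{G,S}$ with strictly convex $G$ & Appendix B.3 & not needed \\
$G^*(S(P)) = 0$ & Lemma B.4 & maximum in \eqref{eq:proper} \\
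Limit argument on the convex hull of $S(\cP)$ & Lemma B.4 & not needed \\
Injectivity via strict monotonicity of subgradients & Lemma B.5 & equality case of \eqref{eq:proper} \\
$S^{-1}$ is a subgradient of $G^*$ & Lemma B.5 & definition \eqref{eq:conj} \\
$G^*(m)$ is finite, via the convex hull & Lemma B.6 & $r \geq 0$ \\
Exchange of arguments in a Bregman divergence & Lemma 3.1 & not needed \\
Expansion of the dual divergence around $m$ & Lemma 3.1 & subtract $\inf r$ \\
\bottomrule
\end{tabular}
\end{table}

Theorem~\ref{th:main} contains GB Theorem~3.2 and omits four of its hypotheses.
Their main text asks for a convex $\cP$ and a lower semicontinuous $G$.
Their appendix further asks that $\E[G(\hat f)]$ exists and that $m$ lies in $\mathrm{co}(S(\cP))$, the set of finite convex combinations of scores.

The classical form follows whenever a \textbf{central prediction} exists, that is, a $\bar P \in \cP$ for which $S(\bar P) - m$ is a constant $c$.
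In that case $r(R) = c + G(R) - S(\bar P) \cdot R$, which is smallest at $R = \bar P$ by \eqref{eq:proper}.
Hence the variance is $r(\bar P)$, and the bias is the regret $G(Q) - S(\bar P) \cdot Q$ of the central prediction.

\subsection{Exponential Families as a Special Case}
\label{sec:expfam}

An exponential family is usually not closed under mixtures.
Since $\cP$ may be any set, we can still apply Theorem~\ref{th:main} to the family itself.

\begin{example}
Let $\cP$ be a minimal exponential family with densities $p_\eta = h \exp(\langle \eta, T \rangle - A(\eta))$, where $\eta$ ranges over an open convex set $\Theta \subset \mathbb{R}^d$ and $\ln h \in \cL$.
Take the log score, $Q = p_\theta$, and $\hat f = p_{\hat\theta}$ with $\hat\theta$ and $A(\hat\theta)$ integrable.
Write $d_A(\eta,\xi) = A(\xi) - A(\eta) - \langle \nabla A(\eta), \xi - \eta \rangle$.
The mean of $T$ under $p_\eta$ is $\nabla A(\eta)$, so
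\begin{equation*}
    r(p_\eta) = \E[A(\hat\theta)] - A(\eta) - \big\langle \nabla A(\eta), \E[\hat\theta] - \eta \big\rangle
    = \B_A[\hat\theta] + d_A\big( \eta, \E[\hat\theta] \big).
\end{equation*}
The last term is non-negative because $A$ is convex, and it vanishes at $\eta = \E[\hat\theta] \in \Theta$.
Thus the variance is $\B_A[\hat\theta]$ and the bias is $d_A(\theta, \E[\hat\theta])$, as in GB Proposition~3.4.
\end{example}

\subsection{The Spherical Score as a Case Without Central Prediction}
\label{sec:sph}

The infimum in Theorem~\ref{th:main} need not be attained, even under all hypotheses in the main text of GB.
Let $\cP$ consist of all distributions on $\mathbb{N}$, identified with their mass functions, and consider the spherical score $S(P) = P / \|P\|_2$.
It is bounded, and it is strictly proper by the Cauchy-Schwarz inequality.
The set $\cP$ is convex, and $G(R) = \|R\|_2$ is strictly convex on $\cP$ and continuous in total variation.

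\begin{proposition}
In this setting, let $\hat f = \delta_N$ be the point mass at $N \sim \pi$, where $\pi \in \cP$ is not a point mass. Then
\begin{itemize}
    \item $\inf r = 0$, but $r(R) > 0$ for all $R \in \cP$, and
    \item $m \notin S(\cP)$, and $m \in \mathrm{co}(S(\cP))$ holds exactly when $\pi$ has finite support.
\end{itemize}
\label{prop:sph}
\end{proposition}

By the first item, $r$ has no minimizer, so there is no central prediction.
If $\pi$ has infinite support, the convex hull condition of GB fails as well, while Theorem~\ref{th:main} still applies.

If $\pi$ has finite support, then $m \in \mathrm{co}(S(\cP)) \setminus S(\cP)$ and $G^*(m) = -\inf r = 0$.
This contradicts the second half of GB Lemma~B.4, which asserts $G^* < 0$ on that set.
The argument there passes to the limit of a minimizing sequence, which need not converge.
Their theorem is unaffected, since it needs only the weak inequality.

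\subsection{Limitations}

Like GB, we treat only scores with finite expectations.
Further, Proposition~\ref{prop:sph} shows that the variance term can vanish for a prediction which is not constant.
Its usefulness as a measure of uncertainty therefore depends on the score and on $\cP$, and does not follow from the decomposition alone.

\section{CONCLUSION}

We derived the bias-variance decomposition of Gruber and Buettner directly from the definition of a strictly proper score.
The variance is the part of the expected regret which remains whatever the target is, and the bias is the rest.
Since the infimum does not have to be attained, the proof needs no structure on the set of distributions and no regularity of the entropy.

\appendix

\section{MISSING PROOFS}
\label{app:proofs}

We justify Equation~\eqref{eq:mean} in Section~\ref{app:prel}, prove Theorem~\ref{th:main} in Section~\ref{app:main}, and prove Proposition~\ref{prop:sph} in Section~\ref{app:sph}.

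\subsection{Preliminaries}
\label{app:prel}

Suppose the expected scores exist.
By Tonelli's theorem, the set of $y$ with $\E|S(\hat f)(y)| = \infty$ is null under every $R \in \cP$.
Put $m(y) = 0$ on this set and $m(y) = \E[S(\hat f)(y)]$ elsewhere.
Fubini's theorem gives $m \in \cL$ and the first identity in \eqref{eq:mean}.
It also gives the second, because the law of $(\hat f, Y)$ is a product measure.

\subsection{Proof of Theorem \ref{th:main}}
\label{app:main}

First, fix $P$ in \eqref{eq:proper}.
The function $R \mapsto S(P) \cdot R - G(R)$ has maximum $0$, attained only at $R = P$.
Hence $G^*(S(P)) = 0$, and $S(P)$ determines $P$, so $S$ is injective.
For every $Q \in \cP$ and $u \in \cL$, Definition~\ref{def:BD} now reads
\begin{equation}
    d_{G^*,S^{-1}}(S(Q), u) = G^*(u) + G(Q) - u \cdot Q.
\label{eq:bias}
\end{equation}
This is non-negative by \eqref{eq:conj}, which means that $S^{-1}$ is a subgradient of $G^*$ on $S(\cP)$.

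Second, fix $R$ in \eqref{eq:proper} and average over $P = \hat f$.
By \eqref{eq:mean}, this gives $r(R) \geq 0$.
Thus $0 \leq \inf r \leq r(Q) < \infty$, and $G^*(m) = -\inf r$ by \eqref{eq:conj}.
Definition~\ref{def:BI} with $G^*(S(\hat f)) = 0$, and Equation~\eqref{eq:bias} with $u = m$, give
\begin{equation*}
    \B_{G^*}[S(\hat f)] = \inf r
    \qquad \text{and} \qquad
    d_{G^*,S^{-1}}(S(Q), m) = r(Q) - \inf r.
\end{equation*}
Their sum is $r(Q)$, which equals $G(Q) + \E[-S(\hat f)(Y)]$ by \eqref{eq:mean}. \qed

\subsection{Proof of Proposition \ref{prop:sph}}
\label{app:sph}

Since $S(\delta_n) = \delta_n$, we have $m = \pi$, and $\|\pi\|_2 < 1$ because $\pi$ is not a point mass.
From $0 \leq \pi \cdot R \leq \|\pi\|_2 \|R\|_2$ we obtain
\begin{equation*}
    0 < (1 - \|\pi\|_2) \, \|R\|_2 \leq r(R) \leq \|R\|_2.
\end{equation*}
The uniform distribution on $n$ points has $\|R\|_2 = n^{-1/2}$, which proves the first item.

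Every element of $S(\cP)$ has Euclidean norm $1$, so $\pi \notin S(\cP)$.
Moreover, $\|S(P)\|_1 = 1/\|P\|_2 \geq 1$, with equality only for point masses.
All scores are non-negative and $\|\pi\|_1 = 1$, so a finite convex combination of scores which equals $\pi$ can give positive weight only to point masses.
Such a combination exists exactly when $\pi$ has finite support. \qed

\end{document}
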